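# An Elementary Proof of the K-Functional Bounds for Identity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blais, Canonne, and Gur bounded the sample complexity of testing identity to a known distribution $p$, from below and from above, by the inverse of Peetre's K-functional $\kappa_p$. We give a short, self-contained proof of both bounds. The lower bound comes from a birthday coupling and the upper bound from one variance estimate. Nothing about the K-functional is needed beyond its definition.

The proof also improves the constants inside $\kappa_p^{-1}$. Let $t_\gamma=\kappa_p^{-1}(1-2\gamma)$. On a finite domain with at least two elements, testing at $\ell_1$-distance $\varepsilon\in(0,1/2)$ requires $\Omega(t_{\varepsilon/4}/\varepsilon)$ samples, and $O(t_{c\varepsilon}/\varepsilon^2)$ samples suffice for every fixed $c\in(0,1/4)$.

## 1 Introduction

Identity testing is one of the basic problems of distribution testing. An algorithm knows a distribution $p$ on $[n]$ and receives independent samples from an unknown distribution $q$ on $[n]$. It is an *$\varepsilon$-tester for $p$* if it accepts when $q=p$ and rejects when $\|q-p\|_1>\varepsilon$, each with probability at least $2/3$.

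The number of samples required varies widely with $p$. Valiant and Valiant [9] bounded it using a truncated $\ell_{2/3}$-quasinorm. Blais, Canonne, and Gur [3] gave a second description, using the K-functional and its inverse:

$$\kappa_p(t)=\inf_{p'+p''=p}\big(\|p'\|_1+t\|p''\|_2\big),\qquad t_\gamma=\inf\{t>0:\kappa_p(t)\ge 1-2\gamma\},$$

where $\gamma\in(0,1/2)$. Their main result is that $\Omega(t_\varepsilon/\varepsilon)$ samples are necessary for $\varepsilon\in(0,1/2)$, and that $O(\max(t_{\varepsilon/18}/\varepsilon^2,1/\varepsilon))$ samples suffice for $\varepsilon\in(0,1]$. These are their Theorems 33 and 30, stated informally as their Theorems 1 and 2. We prove the following.

▶ **Theorem 1** (Lower bound). *Let $n\ge2$, let $p$ be a distribution on $[n]$, and let $\varepsilon\in(0,1/2)$. Every $\varepsilon$-tester for $p$ uses at least $t_{\varepsilon/4}/(12\varepsilon)$ samples.*

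▶ **Theorem 2** (Upper bound). *Fix $c\in(0,1/4)$. For every distribution $p$ on $[n]$ and every $\varepsilon\in(0,1]$, there is an $\varepsilon$-tester for $p$ that uses $O(t_{c\varepsilon}/\varepsilon^2)$ samples. The implied constant depends only on $c$.*

Since $t_{\varepsilon/4}\ge t_\varepsilon$ and $1/18<1/4$, these contain the main result of [3], including its dependence on $\varepsilon$. (The condition $n\ge2$ is implicit there, as a one-point domain requires no samples.) The reductions from communication complexity in [3], and the variant lower bound mentioned in the remark after its Theorem 33, are separate results that we do not revisit.

■ **Table 1** The bounds and what their proofs use.

| | Proof in [3] | This paper |
|---|---|---|
| Lower bound | $\Omega(t_\varepsilon/\varepsilon)$ | $\Omega(t_{\varepsilon/4}/\varepsilon)$ |
| Indistinguishability | The random-sign theorem of [9], as a black box | A union bound over pairs of samples |
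| Upper bound | $O(t_{c\varepsilon}/\varepsilon^2)$, $c=1/18$ | $O(t_{c\varepsilon}/\varepsilon^2)$, fixed $c<1/4$ |
| From $\kappa_p$ to a small set of large mass | Duality, rearrangement, the Q-norm, a sparsity lemma | One substitution in the definition of $\kappa_p$ |
| Tester | A mass test, rejection sampling, a black-box optimal tester | One statistic, analyzed in full |

**Earlier proofs.** Besides the lower bound in Table 1, [3] gives one through weighted codes and simultaneous message passing, which loses a factor of $\log n$. Other instance-dependent bounds appear in [2, 5, 6].

Recently, Zhang [10] determined the sample complexity up to constant factors for every $p$, distance, and confidence level. That paper credits the constant-error case to several manuscripts from 2026, and cites another that compares $\kappa_p$ with the quasinorm. We know these manuscripts only through its account. The results of [10] are sharper than the K-functional bounds and take considerably more work. Its main proof uses Poissonization, relative entropy, and exponential moment estimates. Its second proof uses Hellinger distance, splits the domain into as many as six regions, and calls the tester of [9]. The argument below needs none of these tools.

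**Sources of the ideas.** From [3] we keep two starting points: the lower bound perturbs the $\ell_2$ part of an optimal decomposition of $p$, and the upper bound looks only at a small set of heavy elements.

Fooling a tester with the empirical distribution of a sample is a known device, used by Gretton et al. [7] and by Rubinfeld and Vasilyan [8]. The closest use is by Bun, Desai, and Ferreira Pinto Jr. [4, Theorem 1.4], who obtain an identity testing lower bound in terms of Rademacher complexity. Other ways of randomly sparsifying light elements appear in [5, 10]. Our step is to resample only a component of $p$ of mass at most $\varepsilon$, selected by the K-functional. This gives the factor $1/\varepsilon$ and removes the need for the theorem of [9].

Our tester is assembled from known parts. Its statistic has the split-sample form used by Chhor and Carpentier [5], with weights bounded away from zero as in [2, 6]. Light elements get no separate test, as in [1]. We justify this by counting only missing mass, as in [10].

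### 1.1 Organization

Section 2 outlines the argument. Section 3 fixes notation and records the one fact about $\kappa_p$ that we use. Section 4 proves both theorems and explains the constant $1/4$.

## 2 Technical Overview

**The lower bound.** If $t=t_{\varepsilon/4}$ is large, then $p$ is a mixture $(1-\alpha)h+\alpha r$, where $\alpha$ is of order $\varepsilon$ and $\|r\|_2<1/t$. Replace $r$ by the empirical distribution of $k\approx t^2/4$ draws from $r$. The result is always far from $p$, because no $k$ points carry half the mass of $r$. Yet its samples look exactly like samples from $p$ until one of the $k$ draws is used twice. This takes about $\sqrt k/\alpha\approx t/\varepsilon$ samples.

**The upper bound.** Capping the entries of $p$ at a suitable level exhibits a set $S$ of $O(t_{c\varepsilon}^2)$ elements, outside which $p$ has mass at most $(1/4+c)\varepsilon$. A far distribution lacks at least $\varepsilon/2$ of the mass of $p$, so it differs from $p$ by $\Omega(\varepsilon)$ on $S$. We detect this with an inner product of two independent estimates of $q-p$. The statistic is linear in each estimate, so bounding its variance only requires the variance of a sample mean.

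## 3 Preliminaries

**Notation.** Inequalities between vectors are coordinatewise, $\delta_i$ is the point mass at $i$, and $x_+=\max(x,0)$. For distributions $p,q$ and a set $R\subseteq[n]$,

$$\tfrac12\|p-q\|_1=\sum_i(p_i-q_i)_+\ \ge\ |p(R)-q(R)|.$$

Our proofs apply unchanged if testers must also reject at distance exactly $\varepsilon$.

**The K-functional.** Both theorems use $t_\gamma$ only through the following restatement of its definition.

▶ **Lemma 3.** *Let $p$ be a distribution on $[n]$ and $\gamma\in(0,1/2)$. Every vector $\ell$ with $0\le\ell\le p$ satisfies*

$$\|\ell\|_1\le 2\gamma+t_\gamma\|\ell\|_2,$$

*and equality holds for some such $\ell$.*

**Proof.** Moving $\ell_i$ to the nearest point of $[0,p_i]$ increases neither $|\ell_i|$ nor $|p_i-\ell_i|$. Hence, by compactness,

$$\kappa_p(t)=\min_{0\le\ell\le p}\big(1-\|\ell\|_1+t\|\ell\|_2\big).$$

This function of $t$ is $1$-Lipschitz, equals $0$ at $t=0$, and equals $1$ at $t=\sqrt n$. Thus $\kappa_p(t_\gamma)=1-2\gamma$, which is the claim. ◀

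## 4 Identity Testing

### 4.1 The Lower Bound

**Proof of Theorem 1.** Put $t=t_{\varepsilon/4}$ and consider an $\varepsilon$-tester that uses $m$ samples. We will construct, on one probability space, a distribution $q$ and two sequences $X,Y\in[n]^m$ such that:

- $\|q-p\|_1>\varepsilon$ always;
- given $q$, the sequence $X$ consists of $m$ independent samples from $q$;
- $Y$ consists of $m$ independent samples from $p$.

The tester accepts $Y$ with probability at least $2/3$ and $X$ with probability at most $1/3$. Therefore

$$\Pr[X\ne Y]\ge 1/3. \tag{1}$$

If $t\le2$, choose $i$ with $p_i\le1/2$ and let $q=(1-2\varepsilon)p+2\varepsilon\delta_i$. Then $\|q-p\|_1=4\varepsilon(1-p_i)>\varepsilon$. Obtain $X$ from $Y$ by overwriting each entry with $i$, independently with probability $2\varepsilon$. By (1), $2\varepsilon m\ge1/3$, so $m\ge t/(12\varepsilon)$. From now on assume $t>2$.

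*The construction.* Let $\ell$ attain equality in Lemma 3 for $\gamma=\varepsilon/4$. Then $\ell\neq0$. Set $r=\ell/\|\ell\|_1$ and $\rho=t\|r\|_2$, so that the equality reads $(2-2\rho)\|\ell\|_1=\varepsilon$. In particular $0<\rho<1$, and

$$\alpha:=\frac{\varepsilon}{2-\rho}\le\min(\varepsilon,\|\ell\|_1).$$

Thus $\alpha r\le\ell\le p$, and $p=(1-\alpha)h+\alpha r$ for some distribution $h$.

Let $k$ be the largest integer strictly below $t^2/4$. Then $k\ge1$, and so $2k\ge k+1\ge t^2/4$. Draw $z_1,\dots,z_k$ independently from $r$, and define

$$\hat r=\frac1k\sum_{j=1}^k\delta_{z_j},\qquad q=(1-\alpha)h+\alpha\hat r.$$

*Distance.* The set $R=\{z_1,\dots,z_k\}$ has $\hat r(R)=1$, while Cauchy–Schwarz gives $r(R)\le\sqrt k\,\|r\|_2<\rho/2$. For every outcome of the draws,

$$\|q-p\|_1=\alpha\|\hat r-r\|_1\ge2\alpha\,(1-r(R))>\alpha(2-\rho)=\varepsilon.$$

*Coupling.* Give each position $a\in[m]$ a label, independently of the other labels and of the $z_j$. The label is $0$ with probability $1-\alpha$, and is each $j\in[k]$ with probability $\alpha/k$.

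- If the label is $0$, let $X_a=Y_a$ be a fresh draw from $h$.
- If the label is $j\ge1$, let $X_a=z_j$. Let $Y_a=z_j$ if this is the first position labeled $j$, and otherwise let $Y_a$ be a fresh draw from $r$.

Given $z_1,\dots,z_k$, the entries of $X$ are independent with law $q$. Given the labels, the entries of $Y$ are independent, since $Y$ uses no draw twice, and they have law $h$ at label $0$ and law $r$ elsewhere. Averaging over the independent labels shows that $Y$ consists of independent samples from $p$.

The two sequences agree unless two positions share a nonzero label. By (1) and a union bound,

$$\frac13\le\binom m2\frac{\alpha^2}{k}\le\frac{m^2\varepsilon^2}{2k}\le\frac{4m^2\varepsilon^2}{t^2}.$$

Hence $m\ge t/(\sqrt{12}\,\varepsilon)$. ◀

### 4.2 The Upper Bound

We first show how to detect a discrepancy on a given set, and then choose the set.

▶ **Lemma 4.** *Let $p$ be a known distribution on $[n]$, let $S\subseteq[n]$ have size $k\ge1$, and let $\eta\in(0,1]$. With $O(\sqrt k/\eta^2)$ samples from $q$, one can distinguish $q=p$ from $\sum_{i\in S}|q_i-p_i|\ge\eta$ with probability at least $2/3$.*

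**Proof.** All sums in this proof range over $S$. Define

$$w_i=p_i+\frac1k,\qquad \langle f,g\rangle=\sum_i\frac{f_ig_i}{w_i},\qquad \tau=\frac{\eta^2}2,\qquad m=\left\lceil\frac{50\sqrt k}{\tau}\right\rceil.$$

Let $\hat q,\hat q'$ be the empirical distributions on $[n]$ of two independent batches of $m$ samples. The tester accepts if and only if

$$Z:=\langle\hat q-p,\ \hat q'-p\rangle<\tau/2.$$

Write $d=q-p$, $D=\langle d,d\rangle$, and $M=\max(D,\tau)$. If $q=p$, then $D=0$. If $\sum_i|d_i|\ge\eta$, then Cauchy–Schwarz gives $\eta^2\le D\sum_iw_i\le2D$, so $D\ge\tau$. In both cases the tester is correct whenever $|Z-D|<M/2$.

The vectors $u=\hat q-q$ and $v=\hat q'-q$ are independent, identically distributed, and centered, and

$$Z-D=\langle d,u\rangle+\langle d,v\rangle+\langle v,u\rangle.$$

The product of any two distinct terms on the right has mean zero, since it is linear in $u$ or in $v$.

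Put $b_i=q_i/(mw_i)$ and $\sigma=(\sum_ib_i^2)^{1/2}$. For a fixed vector $f$, the quantity $\langle f,\hat q\rangle$ is an average of $m$ independent terms, in which a sample $i\in S$ contributes $f_i/w_i$ and any other sample contributes $0$. Its variance therefore satisfies

$$\mathbb E\big[\langle f,u\rangle^2\big]\le\frac1m\sum_i\frac{q_if_i^2}{w_i^2}=\sum_ib_i\frac{f_i^2}{w_i}. \tag{2}$$

For $f=d$, the right side is at most $\sigma D$, because $b_i\le\sigma$. Conditioning on $v$, applying (2) with $f=v$, and using $\mathbb E[v_i^2]\le q_i/m$ gives $\mathbb E[\langle v,u\rangle^2]\le\sigma^2$. Altogether,

$$\mathbb E\big[(Z-D)^2\big]\le2\sigma D+\sigma^2. \tag{3}$$

Since $w_i\ge p_i$ and $w_i\ge1/k$, the triangle inequality yields

$$m\sigma\le\Big(\sum_i\frac{p_i^2}{w_i^2}\Big)^{1/2}+\Big(\sum_i\frac{d_i^2}{w_i^2}\Big)^{1/2}\le\sqrt k+\sqrt{kD}.$$

As $\tau\sqrt D\le\sqrt{\tau D}\le M$, we get $\sigma\le(\tau+\tau\sqrt D)/50\le M/25$. By (3) and Chebyshev's inequality,

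$$\Pr\big[|Z-D|\ge M/2\big]\le4\Big(\frac2{25}+\frac1{625}\Big)<\frac13,$$

as required. ◀

**Proof of Theorem 2.** Let $\alpha=(\frac14+c)\varepsilon$ and $\eta=(\frac14-c)\varepsilon$. By continuity, there is $\lambda>0$ such that the vector with entries $\ell_i=\min(p_i,\lambda)$ has $\|\ell\|_1=\alpha$. Let $S=\{i:p_i>\lambda\}$ and $k=|S|$. Then

$$\lambda k+p([n]\setminus S)=\alpha. \tag{4}$$

Since $\alpha<1$, the set $S$ is nonempty. Moreover $\|\ell\|_2^2\le\lambda\alpha\le\alpha^2/k$, so Lemma 3 gives $\eta=\alpha-2c\varepsilon\le t_{c\varepsilon}\,\alpha/\sqrt k$. That is,

$$\sqrt k\le\frac{1+4c}{1-4c}\,t_{c\varepsilon}.$$

If $\|q-p\|_1\ge\varepsilon$, then by (4),

$$\sum_{i\in S}|q_i-p_i|\ \ge\ \sum_{i=1}^n(p_i-q_i)_+-p([n]\setminus S)\ \ge\ \frac\varepsilon2-\alpha=\eta.$$

The algorithm of Lemma 4 is therefore an $\varepsilon$-tester for $p$. It uses $O(\sqrt k/\eta^2)=O\big(t_{c\varepsilon}/((1-4c)^3\varepsilon^2)\big)$ samples. ◀

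**On the constant $1/4$.** Neither theorem extends past this constant. To see this, we use one heavy element and many equal light ones, a family also considered in [3, 10]. Fix $0<c<c'$ and $\varepsilon\in(0,1/2)$ with $c'\varepsilon<1/2$. Let $\beta=(c+c')\varepsilon$ and $p=(1-\beta,\beta/N,\dots,\beta/N)$, and let $N\to\infty$.

Lemma 3, applied to the light part of $p$, gives $t_{c\varepsilon}=\Omega(\sqrt N)$. The triangle inequality gives $\kappa_p(1)\ge\|p\|_2\ge1-\beta>1-2c'\varepsilon$, so $t_{c'\varepsilon}\le1$.

- If $c<c'<1/4$, then Theorem 2 with constant $c'$ tests $p$ with $O(1)$ samples. So no general lower bound $\Omega(t_{c\varepsilon}/\varepsilon)$ holds for $c<1/4$.
- If $1/4=c<c'$, then Theorem 1 requires $\Omega(\sqrt N)$ samples. So no general upper bound $O(t_{c'\varepsilon}/\varepsilon^2)$ holds for $c'>1/4$.
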